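\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\law}{\mathscr L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\dH}{\mathbf d_{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}[1]{\boldsymbol{#1}}

\begin{document}

\title[Attainable goodwill distributions]{Attainable Goodwill Distributions in Mean Field Games with Pure Carryover of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

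\begin{abstract}
We ask which distributions the goodwill can have, at a given time, in a Mean Field Game of advertising with delay in the control. We assume that advertising acts only through carryover, that the effect accumulated within a short lag $\tau$ is of order $\tau^k$, and that the mean-field drift is Lipschitz. We prove that a law is attained by a square integrable control if and only if it has a finite second moment and a density $\rho$ with $\sqrt\rho\in H^{2k}(\R)$ and $\int|\rho'/\rho|^{4k}\rho<\infty$. The same quantities give the least quadratic cost, up to constants. Finally, for a quadratic advertising cost and a running utility affine in the goodwill, we show that these laws are exactly the targets for which the planning problem of the game has an equilibrium. This equilibrium is unique and is given by a feedback.
\end{abstract}

\maketitle

\section{Introduction}

Dynamic advertising models based on a stock of goodwill go back to \cite{NA}. Stochastic versions in which an expenditure produces its effect after a distributed lag were studied in \cite{GM,GMS}. Ricciardi and Rosestolato \cite{RR} placed this model in a large population of competing firms. In their Mean Field Game (MFG) the goodwill of a firm follows
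\[
dX(t)=\Big[aX(t)+\gamma(m_0(t))+b_0u(t)+\int_{-d}^0b_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t),
\]
where $u$ is a square integrable control and $m_0(t)$ is the distribution of goodwill in the population. They derived the MFG system in a Hilbert space and solved it for linear utilities. MFG systems in Hilbert spaces have since been treated in \cite{FGS,SW}, and games with Volterra dynamics in \cite{Fon}. The last two papers include applications to advertising.

In these works the utilities are given and the distribution $m_0$ is the unknown. Here we ask the opposite question: \emph{which distributions $m_0(T)$ can occur at all?} The answer restricts the equilibria of the game, whatever the utilities are. It also decides the solvability of the planning problem, in the sense of Lions, where $m_0(T)$ is prescribed in place of the terminal utility (see \cite{Por,BZ,BDH} for planning and related problems without delay).

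When $b_0>0$ the answer is classical. Up to the final time the control acts on $X(T)$ as strongly as the noise does, and by F\"ollmer's theorem \cite{Fol,DP,Leh} the attainable laws are those of finite entropy relative to a Gaussian. The model of \cite{RR} also allows $b_0=0$, so that advertising needs some time to have any effect. Then the last shocks reach $X(T)$ in full, while the last expenditures hardly reach it, and the cost is no longer comparable to a relative entropy. For linear systems whose control and noise act through different channels, Gaussian targets were studied in \cite{CGP}. We are not aware of an earlier description of all the attainable laws in the case $b_0=0$.

We give such a description when $b_0=0$, $\int_{-\tau}^0b_1$ is of order $\tau^k$, and $\gamma$ is Lipschitz. The entropy is replaced by
\[
\int_\R y^2\rho\,dy+\|\sqrt\rho\|_{H^{2k}}^2+\int_\R\Big|\frac{\rho'}{\rho}\Big|^{4k}\rho\,dy .
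\]
A law is attainable exactly when this quantity is finite, and the quantity is comparable to one plus the least value of $\E\int_0^Tu^2dt$. If $b_1$ has a finite positive limit at $0$, then $k=1$ and the last term can be dropped. Smoothness of $\rho$ is not enough: for $k=1$ the analytic density proportional to $y^2e^{-y^2}$ is not attainable. Kernels that vanish near $0$, or vanish there to infinite order, are not covered.

For necessity we switch the control off shortly before the final time, an idea used in \cite{FP,DR} to prove existence and regularity of densities. The exact condition comes from a stability estimate, in Hellinger distance, for a sum of higher order Fisher informations of the kind introduced in \cite{LT} (see also \cite{Bob}). For sufficiency we solve the heat equation backward from the target, approximately, with a signed kernel. We then restore positivity by a nonlinear cut-off that conserves mass. The first operation is paid for by the Sobolev norm, and the second by the moment of $\rho'/\rho$.

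In Section~\ref{sec_problem} we state the main theorem and reduce it to a one-dimensional problem without delay. That problem is solved in Section~\ref{sec_attain}, which ends with some examples. In Section~\ref{sec_mfg} we take a quadratic cost and an affine running utility, and solve the MFG system with a prescribed terminal distribution.

\section{The problem in its general form}\label{sec_problem}

Fix $T,d,\sigma>0$, $a,x\in\R$, and a past expenditure $\delta\in L^2([-d,0])$. Let $W$ be a Brownian motion. We denote by $\cU$ the space of real processes $u$, progressively measurable for the augmented filtration of $W$, such that $\|u\|^2\coloneqq\E\int_0^Tu^2dt<\infty$. The space $\mathcal P_1(\R)$ of laws with a finite first moment carries the Monge--Kantorovich distance $\mathbf d_1$. For $u\in\cU$ and a continuous $m_0\colon[0,T]\to\mathcal P_1(\R)$, let $X^{u,m_0}$ be the solution of
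\begin{equation}\label{SDDE}
\begin{cases}
dX(t)=\Big[aX(t)+\gamma(m_0(t))+b_0u(t)+\displaystyle\int_{-d}^0b_1(\xi)u(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t),\\
X(0)=x,\qquad u=\delta\ \text{ on }[-d,0).
\end{cases}
\end{equation}
Positive constants $c,C$ may depend on the data, but not on the control or on the target law, unless we say otherwise. We write $F\asymp F'$ if $cF\le F'\le CF$. The following conditions hold throughout.

\begin{hyp}\label{hp}\leavevmode
\begin{enumerate}[a)]
\item $b_0=0$ and $b_1\in L^2([-d,0];\R^+)$;
\item there is $k>0$ such that $\int_{-\tau}^0b_1(\xi)\,d\xi\asymp\tau^k$ for $\tau\in(0,d]$;
\item $\gamma\colon\mathcal P_1(\R)\to\R$ is Lipschitz.
\end{enumerate}
\end{hyp}

The Cauchy--Schwarz inequality gives $\int_{-\tau}^0b_1=o(\tau^{1/2})$, hence
\[
s\coloneqq2k>1 .
\]
Every $k>1/2$ occurs, for instance with the gamma lag $b_1(\xi)=|\xi|^{k-1}e^{\xi}$. Define
\[
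K(\tau)\coloneqq\int_{-(\tau\wedge d)}^0e^{a(\tau+\xi)}b_1(\xi)\,d\xi,\qquad
Z^u(t)\coloneqq\int_0^tK(t-t')u(t')\,dt'+\sigma\int_0^te^{a(t-t')}dW(t').
\]
The function $K$ is H\"older continuous, and $K(\tau)\asymp\tau^k$ on $[0,T]$. By variation of constants and Fubini's theorem,
\begin{equation}\label{voc}
X^{u,m_0}(t)=x^\circ(t)+\int_0^te^{a(t-t')}\gamma(m_0(t'))\,dt'+Z^u(t),
\end{equation}
where $x^\circ$ is continuous, deterministic, and independent of $u$ and $m_0$. Call $z(t)$ the integral in \eqref{voc}. The consistency condition $m_0(t)=\law(X^{u,m_0}(t))$ amounts to
\begin{equation}\label{ode}
z'(t)=az(t)+\gamma\big(\law(x^\circ(t)+z(t)+Z^u(t))\big),\qquad z(0)=0 .
\end{equation}
The right-hand side is Lipschitz in $z$. So each $u\in\cU$ has exactly one consistent flow $m_0$, and we write $X^u$ for the corresponding state.

\begin{definition}
The cost of a probability measure $\rho$ on $\R$ is
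\[
\mathcal C(\rho)\coloneqq\inf\big\{\|u\|^2:\ u\in\cU,\ \law(X^u(T))=\rho\big\}.
\]
We say that $\rho$ is attainable if $\mathcal C(\rho)<\infty$.
\end{definition}

We identify an absolutely continuous law with its density. If $\sqrt\rho\in H^s(\R)$, then $\rho\in W^{1,1}(\R)$ and $\rho'=S\rho$, where the \emph{score} $S$ equals $\rho'/\rho$ on $\{\rho>0\}$ and $0$ elsewhere. In this case we set
\[
\cN(\rho)\coloneqq\int_\R y^2\rho\,dy+\|\sqrt\rho\|_{H^{s}}^2+\int_\R|S|^{2s}\rho\,dy\in[1,\infty].
\]
For all other laws we set $\cN(\rho)\coloneqq\infty$.

\begin{theorem}\label{main}
Under Assumptions~\ref{hp}, a law $\rho$ is attainable if and only if $\cN(\rho)<\infty$. Moreover,
\[
1+\mathcal C(\rho)\asymp\cN(\rho).
\]
\end{theorem}

Thus the set of attainable laws depends on the data only through $k$. Since $T$ is arbitrary, every equilibrium with dynamics \eqref{SDDE} and control in $\cU$ satisfies $\cN(m_0(t))<\infty$ for all $t\in(0,T]$, for any objective functional.

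\subsection{Reformulation of the problem}

Fix $\beta>0$ and $r\ge0$. They will be the cost coefficient and the discount rate in Section~\ref{sec_mfg}, and any values will do for Theorem~\ref{main}. Put $u_*(t)\coloneqq e^{rt}K(T-t)$ on $[0,T]$. The mean-field term only translates the terminal law, and a multiple of $u_*$ undoes the translation.

\begin{lemma}\label{shoot}
For $u\in\cU$ and $\lambda\in\R$, the quantity $c_u(\lambda)\coloneqq X^{u+\lambda u_*}(T)-Z^u(T)$ is deterministic. It satisfies $|c_u(0)|\le C(1+\|u\|)$ and $c_u(\lambda')-c_u(\lambda)\asymp\lambda'-\lambda$ for $\lambda<\lambda'$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{voc}, \eqref{ode} and Gronwall's lemma. The difference $D=X^{u+\lambda'u_*}-X^{u+\lambda u_*}$ is deterministic, so the two laws at time $t$ are at $\mathbf d_1$-distance $|D(t)|$. By \eqref{SDDE},
\[
D'(t)=\tilde a(t)D(t)+(\lambda'-\lambda)\int_{-(t\wedge d)}^0b_1(\xi)u_*(t+\xi)\,d\xi,\qquad D(0)=0,
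\]
with $|\tilde a|\le|a|+\operatorname{Lip}\gamma$. The integral is a fixed bounded function, positive for $t>0$. Hence $D(T)\asymp\lambda'-\lambda$.
\end{proof}

Next we remove the delay by following only the predicted value of the terminal state, as in \cite{Art,GMa}. Set
\[
\bar\sigma^2\coloneqq\int_0^T\sigma^2e^{2a(T-t')}dt',\qquad \vartheta(t)\coloneqq\frac1{\bar\sigma^{2}}\int_0^t\sigma^2e^{2a(T-t')}dt' .
\]
The formula $\widetilde W(\vartheta(t))=\bar\sigma^{-1}\int_0^t\sigma e^{a(T-t')}dW(t')$ defines a Brownian motion on $[0,1]$. Its filtration is that of $W$ after the change of time. We define $\eta$ and $\kappa$ on $[0,1]$ by
\begin{equation}\label{change}
\eta(\vartheta(t))=\frac{K(T-t)u(t)}{\bar\sigma\,\vartheta'(t)},\qquad
\kappa(\vartheta(t))=\frac{e^{rt}K(T-t)^2}{2\beta\bar\sigma^2\vartheta'(t)} .
\end{equation}
Then $\kappa$ is H\"older continuous and $\kappa(t)\asymp(1-t)^s$. With $Y_t\coloneqq\int_0^t\eta\,dt'+\widetilde W(t)$ we have
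\begin{equation}\label{equiv}
Z^u(T)=\bar\sigma Y_1,\qquad \beta\,\E\int_0^Te^{-rt}u^2dt=\E\int_0^1\frac{\eta^2}{2\kappa}\,dt .
\end{equation}
The map $u\mapsto\eta$ is a bijection from $\cU$ onto the set of \emph{drifts}. By this we mean the processes that are progressively measurable for the filtration of $\widetilde W$ and make the last expectation finite. Let
\begin{equation}\label{energy}
\cE(\rho)\coloneqq\inf\Big\{\E\int_0^1\frac{\eta^2}{2\kappa}\,dt:\ \eta\text{ is a drift},\ \law(Y_1)=\rho\Big\}.
\end{equation}
Section~\ref{sec_attain} is devoted to the following estimate.

\begin{pro}\label{reduced}
For every law $\rho$ on $\R$ we have $1+\cE(\rho)\asymp\cN(\rho)$.
\end{pro}

\begin{proof}[Proof of Theorem~\ref{main}]
Dilation by $\bar\sigma$ changes $\cN$ by a bounded factor, and a translation affects only the second moment. If $\law(X^u(T))=\rho$, then $\rho$ is the law of $\bar\sigma Y_1+c_u(0)$. So $\cN(\rho)\le C(1+\|u\|^2)$ by Proposition~\ref{reduced} and Lemma~\ref{shoot}.

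Conversely, let $\cN(\rho)<\infty$. Proposition~\ref{reduced} gives $u\in\cU$ with $\law(Z^u(T))=\rho$ and $\|u\|^2\le C\cN(\rho)$. By Lemma~\ref{shoot} there is $\lambda$ with $c_u(\lambda)=0$ and $|\lambda|\le C(1+\|u\|)$. The control $u+\lambda u_*$ attains $\rho$ with cost at most $C\cN(\rho)$.
\end{proof}

\subsection{The Fokker--Planck equation}

We call $(\nu,\hat\eta)$ an \emph{admissible pair} if $(\nu_t)_{t\in[0,1]}$ is a narrowly continuous family of laws, $\hat\eta$ is a Borel function with $\int_0^1\!\int\hat\eta^2d\nu_t\,dt<\infty$, and
\begin{equation}\label{fp}
\partial_t\nu-\tfrac12\partial_{yy}\nu+\partial_y(\hat\eta\nu)=0\quad\text{in }\mathcal D'((0,1)\times\R),\qquad \nu_0=\delta_0 .
\end{equation}
The next lemma combines standard arguments. It shows that no randomness other than $\widetilde W$ is needed to realize such a pair.

\begin{lemma}\label{euler}\leavevmode
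\begin{enumerate}[a)]
\item For any Borel $\hat\eta$, pathwise uniqueness holds for $dY=\hat\eta(t,Y)dt+d\widetilde W$, $Y_0=0$, among solutions with $\int_0^1\hat\eta(t,Y_t)^2dt<\infty$ almost surely.
\item $\cE(\rho)$ is the infimum of $\int_0^1\!\int\frac{\hat\eta^2}{2\kappa}\,d\nu_t\,dt$ over admissible pairs with $\nu_1=\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) All weak solutions with this integrability have the same law \cite[Proposition~5.3.10]{KS}. We now argue as in \cite[Section~IX.3]{RY}. If $Y,Y'$ are two of them with the same Brownian motion, then $Y-Y'$ is absolutely continuous. Hence $Y\vee Y'=Y'+(Y-Y')^+$ is a solution with the same integrability. It dominates $Y$ and $Y'$ and has their law, so $Y=Y'$.

b) Given a drift $\eta$, take $\nu_t=\law(Y_t)$ and $\hat\eta(t,y)=\E[\eta_t\,|\,Y_t=y]$. This pair is admissible by It\^o's formula, and its cost is not larger, by Jensen's inequality. Conversely, let $(\nu,\hat\eta)$ be admissible. The superposition principle \cite[Theorem~2.5]{Tre} states that a narrowly continuous solution of \eqref{fp} with $\int_0^1\!\int|\hat\eta|\,d\nu_t\,dt<\infty$ is the family of marginals of a weak solution of the equation in a). By a) and the Yamada--Watanabe argument, the solution is strong. Then $\eta_t=\hat\eta(t,Y_t)$ has the same cost and the same terminal law.
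\end{proof}

We also use the two halves of F\"ollmer's theorem \cite{Fol,Leh}. First, the law of a Brownian motion with an adapted drift $\eta$ has entropy at most $\frac12\E\int\eta^2dt$ relative to the Wiener measure. Second, every law of finite entropy relative to the Wiener measure is, on some filtered space, the law of a Brownian motion with a drift for which equality holds.

Let $G_\tau$ be the centered Gaussian density of variance $\tau$, and let $\dH^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. It is jointly convex, does not increase under convolution, and is bounded by the relative entropy. The first half of the theorem, applied conditionally on the past up to time $t$, therefore gives
\begin{equation}\label{hell}
\dH^2\big(\law(Y_{t'}),\,\law(Y_t)*G_{t'-t}\big)\le\E\int_t^{t'}\eta^2,\qquad 0\le t<t'\le1 .
\end{equation}

\section{The attainable distributions}\label{sec_attain}

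In this section we fix an integer $n>s$ and prove Proposition~\ref{reduced}.

\subsection{The lower bound on the cost}

For a smooth positive density $\mu$ let
\[
\cI(\mu)\coloneqq\sum_{l=1}^n\int_\R\Big|\frac{\mu^{(l)}}{\mu}\Big|^{2n/l}\mu\,dy .
\]
The ratio $(\sqrt\mu)^{(n)}/\sqrt\mu$ is a linear combination of products $\prod_i\mu^{(l_i)}/\mu$ with $\sum_il_i=n$. Each product is bounded in modulus by $\max_l|\mu^{(l)}/\mu|^{n/l}$. This gives the first of the inequalities
\begin{equation}\label{roots}
\|(\sqrt\mu)^{(n)}\|_{L^2}^2\le C\,\cI(\mu),\qquad \|(\mu^{1/(2n)})'\|_{L^{2n}}^{2n}\le\cI(\mu).
\end{equation}
The second comes from the term $l=1$. The main step is the following stability estimate.

\begin{lemma}\label{stab}
There is $C_n$, depending only on $n$, such that for all laws $\nu,\tilde\nu$ and all $\tau>0$,
\[
\cI(\tilde\nu*G_\tau)\le C_n\Big(\cI(\nu*G_\tau)+\tau^{-n}\dH^2(\nu,\tilde\nu)\Big).
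\]
\end{lemma}

\begin{proof}
By scaling we may take $\tau=1$. Write $G=G_1$, $\mu=\nu*G$, $\tilde\mu=\tilde\nu*G$ and $\eps=\dH^2(\nu,\tilde\nu)$. Fix $l\in\{1,\dots,n\}$ and let $q=2n/l\ge2$. We have $G^{(l)}=PG$ for a polynomial $P$. For a finite measure $\lambda\neq0$ and a bounded function $\zeta$, H\"older's inequality gives the pointwise bound
\begin{equation}\label{holder}
\frac{|(\zeta\lambda)*G^{(l)}|^q}{(\lambda*G)^{q-1}}\le(|\zeta|^q\lambda)*(|P|^qG).
\end{equation}
Take $\lambda=\nu+\tilde\nu$ and $\zeta\lambda=\tilde\nu-\nu$. Then $|\zeta|\le1$ and $\int|\zeta|^qd\lambda\le\int\zeta^2d\lambda\le2\eps$, so
\[
\int_\R\frac{|\tilde\mu^{(l)}-\mu^{(l)}|^q}{(\mu+\tilde\mu)^{q-1}}\,dy\le C\eps .
\]
Outside the set $D=\{\tilde\mu<\mu/4\}$ we have $\mu+\tilde\mu\le5\tilde\mu$. Hence
\[
\int_{\R\setminus D}\frac{|\tilde\mu^{(l)}|^q}{\tilde\mu^{q-1}}\,dy\le C\big(\cI(\mu)+\eps\big).
\]

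On $D$ we use \eqref{holder} with $\lambda=\tilde\nu$ and $\zeta=1$. Since $|P(y)|^q\le C\cosh y$ and $G(y+1)+G(y-1)=2e^{-1/2}G(y)\cosh y$, we get
\[
\frac{|\tilde\mu^{(l)}(y)|^q}{\tilde\mu(y)^{q-1}}\le C\big(\tilde\mu(y+1)+\tilde\mu(y-1)\big).
\]
We now apply, in this order, the three inequalities
\begin{gather*}
\tilde\mu\le2\mu+2(\sqrt{\tilde\mu}-\sqrt\mu)^2,\\
\mu(y\pm1)\le4^n\Big(\mu(y)+\big|\mu^{1/(2n)}(y\pm1)-\mu^{1/(2n)}(y)\big|^{2n}\Big),\\
\mu\le4(\sqrt{\tilde\mu}-\sqrt\mu)^2\quad\text{on }D .
\end{gather*}
Together with $\dH^2(\mu,\tilde\mu)\le\eps$ and \eqref{roots}, they give $\int_D\tilde\mu(y\pm1)\,dy\le C(\cI(\mu)+\eps)$. Summing over $l$ ends the proof.
\end{proof}

\begin{proof}[Proof that $\cN(\rho)\le C(1+\cE(\rho))$]
Let $\eta$ be a drift with $\law(Y_1)=\rho$, and put
\[
M\coloneqq1+\E\int_0^1(1-t)^{-s}\eta^2dt .
\]
We must show that $\cN(\rho)\le CM$. Clearly $\E Y_1^2\le2M$. The law $\rho$ has a density, since it has finite entropy relative to $G_1$.

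\emph{Step 1: approximation at every scale.} Choose $\Lambda\ge2$ with $C_n\Lambda^{2s-2n}\le\frac12$. For $j\ge0$ set
\[
h_j=\Lambda^{-j},\qquad t_j=1-h_j^2,\qquad \mu_j=\law(Y_{t_j})*G_{h_j^2},\qquad e_j=\E\int_{t_j}^1\eta^2dt ,
\]
and $i_j=h_j^{2n}\cI(\mu_j)$. Thus $\mu_j$ is the terminal law when the drift is switched off at time $t_j$. Summing a geometric series gives $\sum_jh_j^{-2s}e_j\le CM$.

Apply Lemma~\ref{stab} with $\nu=\law(Y_{t_j})*G_{t_{j+1}-t_j}$, $\tilde\nu=\law(Y_{t_{j+1}})$ and $\tau=h_{j+1}^2$. By \eqref{hell} we obtain $i_{j+1}\le C_n(\Lambda^{-2n}i_j+e_j)$, and therefore
\[
h_{j+1}^{-2s}i_{j+1}\le\tfrac12h_j^{-2s}i_j+Ch_j^{-2s}e_j .
\]
Since $i_0=\cI(G_1)<\infty$, the numbers $a_j\coloneqq e_j+i_j$ satisfy
\begin{equation}\label{sum}
\sum_{j\ge0}h_j^{-2s}a_j\le CM .
\end{equation}

\emph{Step 2: the Sobolev norm.} Let $\varphi=\sqrt\rho$ and $\varphi_j=\sqrt{\mu_j}$. By \eqref{hell} and \eqref{roots},
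\begin{equation}\label{approx}
\|\varphi-\varphi_j\|_{L^2}^2+h_j^{2n}\|\varphi_j^{(n)}\|_{L^2}^2\le Ca_j .
\end{equation}
Plancherel's theorem gives $\int_{h_j|\xi|\ge1}|\hat\varphi|^2d\xi\le Ca_j$. Multiplying by $h_j^{-2s}$ and summing, we get $\|\varphi\|_{H^s}^2\le CM$ from \eqref{sum}.

\emph{Step 3: the score.} Splitting frequencies at $1/h_j$ and using \eqref{approx}, we find
\[
a_j'\coloneqq h_j^2\|\varphi'-\varphi_j'\|_{L^2}^2\le Ca_j+Ch_j^2\int_{h_j|\xi|\ge1}\xi^2|\hat\varphi|^2d\xi .
\]
Since $s>1$, we have $\sum_{j:\,h_j|\xi|\ge1}h_j^{2-2s}\le C|\xi|^{2s-2}$. So $\sum_jh_j^{-2s}a_j'\le CM$ by Step~2.

On the set $\{h_j|S|>8\}$ we have $4\varphi<h_j|\varphi'|$. Moreover $h_j|\varphi_j'|\le\varphi_j+\varphi_j|h_j\varphi_j'/\varphi_j|^n$ everywhere. Hence, on that set,
\[
3\varphi\le h_j|\varphi'-\varphi_j'|+|\varphi-\varphi_j|+\varphi_j\Big|\frac{h_j\varphi_j'}{\varphi_j}\Big|^n .
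\]
The squared $L^2$ norm of the last term is at most $i_j$. It follows that
\[
\int_{h_j|S|>8}\rho\,dy\le C(a_j+a_j').
\]
Multiplying by $h_j^{-2s}$ and summing gives $\int|S|^{2s}\rho\,dy\le CM$.
\end{proof}

\subsection{The upper bound on the cost}

A flow that costs nothing near the final time would solve the heat equation and end at $\rho$. It would be the convolution of $\rho$ with a Gaussian of negative variance. We imitate finitely many moments of such a Gaussian.

Let $\Phi$ be the probability density proportional to $(1+z^2)^{-n-3}$. Choose an even function $\omega\in C_c^\infty(\R)$ such that $Q\coloneqq\Phi+\omega''$ satisfies
\[
\int_\R z^{2i}Q\,dz=(-1)^i(2i-1)!!,\qquad 1\le i\le n-1 .
\]
This is possible because it only prescribes finitely many even moments of $\omega$. Let $\Psi\coloneqq Q'-zQ$. We have $\int z^l\Psi=-l\int z^{l-1}Q-\int z^{l+1}Q$, and so
\begin{equation}\label{moments}
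\int_\R z^l\Psi\,dz=0\quad(0\le l\le2n-2),\qquad |\Psi|\le C(1+|z|)\Phi .
\end{equation}
For a kernel $\zeta$ and $h>0$, write $\zeta_h(y)=h^{-1}\zeta(y/h)$. Then
\begin{equation}\label{scaling}
h\partial_y\zeta_h=(\zeta')_h,\qquad h\partial_h\zeta_h=-((z\zeta)')_h .
\end{equation}

\begin{lemma}\label{square}
If $\rho$ is a probability density and $\varphi=\sqrt\rho\in H^s(\R)$, then
\[
\int_0^\infty\!\!\int_\R\frac{(\Psi_h*\rho)^2}{\Phi_h*\rho}\,dy\,\frac{dh}{h^{2s+1}}\le C\|\varphi\|_{H^s}^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\Phi\,dz)$ onto the polynomials of degree less than $n$. Fix $h,y$ and put $F(z)=\varphi(y-hz)$. By \eqref{moments} we have $\int\Psi(\Pi F)^2dz=0$, hence
\[
\Psi_h*\rho(y)=\int_\R\Psi\,(F-\Pi F)(F+\Pi F)\,dz .
\]
Also $\int(F+\Pi F)^2\Phi\,dz\le4\,\Phi_h*\rho(y)$. The Cauchy--Schwarz inequality gives
\[
\frac{(\Psi_h*\rho)^2}{\Phi_h*\rho}(y)\le C\int_\R|F-\Pi F|^2(1+z^2)\Phi\,dz .
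\]
By Plancherel's theorem in $y$, the integral in $y$ of the right-hand side equals
\[
C\int_\R|\hat\varphi(\xi)|^2p(h\xi)\,d\xi,\qquad\text{where}\quad p(\xi)=\int_\R\big|(I-\Pi)e^{-i\xi\,\cdot}\big|^2(1+z^2)\Phi\,dz .
\]
Since $\int(1+z^2)^{n+1}\Phi\,dz<\infty$, the finite rank operator $\Pi$ is bounded on $L^2((1+z^2)\Phi\,dz)$. Thus $p(\xi)\le C$. Subtracting from $e^{-i\xi z}$ its Taylor polynomial of degree $n-1$, we also get $p(\xi)\le C\xi^{2n}$. As $0<s<n$, it follows that $\int_0^\infty p(h\xi)h^{-2s-1}dh\le C|\xi|^{2s}$.
\end{proof}

\begin{proof}[Proof that $\cE(\rho)\le C\cN(\rho)$]
Assume $\cN(\rho)<\infty$. By Lemma~\ref{euler} it is enough to construct an admissible pair with $\nu_1=\rho$ and cost at most $C\cN(\rho)$. In Steps 1 and 2 we take $t\in[\frac12,1)$ and $h=\sqrt{1-t}$.

\emph{Step 1: the densities.} Define the following smooth functions of $(h,y)$:
\[
R=\Phi_h*\rho>0,\qquad \theta_1=\frac{(\omega')_h*\rho}{R},\qquad \theta_2=\frac{(\omega'')_h*\rho}{R}.
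\]
The functions $\Phi'$, $\Phi''$, $(z\Phi)'$, and every function in $C_c^\infty(\R)$, are bounded in modulus by a multiple of $\Phi$. By \eqref{scaling}, if $\partial$ is any of the operators $I$, $h\partial_h$, $h\partial_y$, $(h\partial_y)^2$, then
\begin{equation}\label{tame}
|\partial R|\le CR,\qquad|\partial\theta_1|+|\partial\theta_2|\le C .
\end{equation}

The function $Q_h*\rho=R+h\partial_y(R\theta_1)=R(1+\theta_2)$ may take negative values, so we modify it. Fix a smooth $\chi_0\colon\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $\eps\in(0,1)$ set
\[
\chi=\chi_0(\theta_1/\eps^2)\,\chi_0(\theta_2/\eps),\qquad
\nu_t=R+h\partial_y(\chi R\theta_1)=R\big(1+\chi\theta_2+\theta_1\,h\partial_y\chi\big).
\]
On the support of $\chi$ we have $|\theta_1|\le2\eps^2$ and $|\theta_2|\le2\eps$, and hence
\[
|h\partial_y\theta_1|=\Big|\theta_2-\theta_1\frac{h\partial_yR}{R}\Big|\le C\eps .
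\]
With \eqref{tame}, this gives $|h\partial_y\chi|\le C/\eps$, and so $|\chi\theta_2+\theta_1h\partial_y\chi|\le C\eps$. We fix $\eps$, independently of $\rho$ and $h$, so small that
\begin{equation}\label{positive}
\tfrac12R\le\nu_t\le2R .
\end{equation}
The function $\chi R\theta_1$ belongs to $W^{1,1}(\R)$ and has $L^1$ norm at most $2$. Thus $\nu_t$ is a probability density, and $\nu_t\to\rho$ narrowly as $t\to1$. We set $\nu_1=\rho$.

\emph{Step 2: the flux and its cost.} Write $\nu_t=Q_h*\rho-\partial_yU$, where $U=h(1-\chi)R\theta_1$. Since $\partial_t=-(2h)^{-1}\partial_h$, formula \eqref{scaling} gives
\[
\partial_t\nu-\tfrac12\partial_{yy}\nu+\partial_y(j_0+j_1)=0,\qquad
j_0=\frac{\Psi_h*\rho}{2h},\qquad j_1=\partial_tU-\tfrac12\partial_{yy}U .
\]
We take $\hat\eta=(j_0+j_1)/\nu$.

By \eqref{tame} we have $|j_1|\le CR/h$. Moreover $U$, and hence $j_1$, vanishes on the open set where $|\theta_1|<\eps^2$ and $|\theta_2|<\eps$. Let $D_h$ be the set of those $y$ for which $(h,y)$ lies outside this open set. For $y\in D_h$,
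\[
\eps^2R\le R(|\theta_1|+|\theta_2|)=h|\omega_h*\rho'|+h|(\omega')_h*\rho'|\le C\,\Phi_h*(h|S|\rho).
\]
So, for some constant $c_0>0$, we have on $D_h$
\[
2c_0R\le\Phi_h*(h|S|\rho)\le c_0R+\Phi_h*\big(h|S|\mathbf 1_{\{h|S|>c_0\}}\rho\big).
\]
Since $2s>1$, integration yields
\begin{equation}\label{bad}
\int_0^\infty\!\!\int_{D_h}R\,dy\,\frac{dh}{h^{2s+1}}\le\frac1{c_0}\int_\R|S|\rho\int_{c_0/|S|}^\infty\frac{dh}{h^{2s}}\,dy=C\int_\R|S|^{2s}\rho\,dy .
\end{equation}
Recall that $\kappa(t)\asymp h^{2s}$ and $|dt|=2h\,dh$. By \eqref{positive}, Lemma~\ref{square} and \eqref{bad},
\[
\int_{1/2}^1\int_\R\frac{\hat\eta^2}{2\kappa}\,d\nu_t\,dt
\le C\int_0^1\Big(\int_\R\frac{(\Psi_h*\rho)^2}{R}\,dy+\int_{D_h}R\,dy\Big)\frac{dh}{h^{2s+1}}\le C\cN(\rho).
\]

\emph{Step 3: the interval $[0,\frac12]$.} By \eqref{positive}, the density $\nu_{1/2}$ is bounded by a constant and has second moment at most $C\cN(\rho)$. So its entropy relative to $G_{1/2}$ is at most $C\cN(\rho)$. Weight the Wiener measure on $[0,\frac12]$ by the function $\nu_{1/2}/G_{1/2}$ of the endpoint. By F\"ollmer's theorem this is the law of a Brownian motion with a drift satisfying $\E\int_0^{1/2}\eta^2dt\le C\cN(\rho)$. Conditioning as in Lemma~\ref{euler} gives a solution of \eqref{fp} that joins $\delta_0$ to $\nu_{1/2}$. Its cost is at most $C\cN(\rho)$, because $\kappa\ge c$ on $[0,\frac12]$. The two pieces agree at $t=\frac12$ and form the required pair.
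\end{proof}

This completes the proofs of Proposition~\ref{reduced} and Theorem~\ref{main}.

\subsection{Some particular cases}

\begin{corollary}
Let Assumptions~\ref{hp} hold with $k=1$. Then a law is attainable if and only if it has a finite second moment and a density $\rho$ with $\sqrt\rho\in H^2(\R)$.
\end{corollary}

\begin{proof}
We use a known inequality for nonnegative functions (see \cite{LV}). Let $\varphi=\sqrt\rho\in H^2(\R)$ and $\eps>0$. Integration by parts gives
\[
\int_\R\frac{(\varphi')^4}{(\varphi+\eps)^2}\,dy=3\int_\R\frac{(\varphi')^2\varphi''}{\varphi+\eps}\,dy .
\]
By the Cauchy--Schwarz inequality the left-hand side is at most $9\|\varphi''\|_{L^2}^2$. Letting $\eps\to0$, we obtain $\int S^4\rho\,dy\le144\|\varphi''\|^2_{L^2}$.
\end{proof}

For general $k$, neither of the two regularity conditions in $\cN$ can be omitted, as the first two of the following examples show.
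\begin{enumerate}[a)]
\item The density proportional to $|y|^pe^{-y^2}$, with $p>0$, is attainable if and only if $p>4k-1$. Indeed, this is the condition for $\int|S|^{4k}\rho\,dy<\infty$. It also implies $\sqrt\rho\in H^{2k}$, since the Fourier transform of $\sqrt\rho$ is $O(|\xi|^{-1-p/2})$. For $p=4$ and $k\ge5/4$ the law is not attainable, although $\sqrt\rho$ is a Schwartz function.
\item The density $\frac12e^{-|y|}$ has a bounded score, and $\sqrt\rho\in H^s$ exactly for $s<3/2$. It is attainable if and only if $k<3/4$.
\item Every nondegenerate Gaussian is attainable, and $\mathcal C(G_{\eps^2})\asymp\eps^{-4k}$ for small $\eps$. For comparison, the entropy that governs the case $b_0>0$ grows like $\log(1/\eps)$.
\end{enumerate}

\section{The Mean Field Game system}\label{sec_mfg}

We now take the objective functional
\begin{equation}\label{J}
J(u;m_0)=\E\int_0^Te^{-rt}\Big[\sigma_0(t)X^{u,m_0}(t)+f_1(t,m_0(t))-\alpha u(t)-\beta u(t)^2\Big]dt,
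\end{equation}
where $\alpha\in\R$, $\beta>0$, $r\ge0$, and $\sigma_0$, $f_1$ are continuous. This includes the running data of \cite[Section~4]{RR}. A target law takes the place of the terminal utility.

\begin{definition}
Let $u\in\cU$ and $m_0(t)=\law(X^u(t))$. We call $u$ a planned equilibrium with target $\rho$ if $m_0(T)=\rho$ and $u$ maximizes $J(\cdot\,;m_0)$ among all $u'\in\cU$ with $\law(X^{u',m_0}(T))=\rho$.
\end{definition}

We recall the infinite dimensional formulation from \cite[Section~2.1]{RR}. On $\mathbf H=\R\times L^2([-d,0])$ let $A\bo x=(ax_0+x_1(0),-x_1')$, with domain
\[
\mathcal D(A)=\{\bo x\in\mathbf H:\ x_1\in W^{1,2}([-d,0]),\ x_1(-d)=0\}.
\]
Put $\bo e=(1,0)$ and $\bo b=(0,b_1)$. The goodwill is the first component of the mild solution of
\begin{equation}\label{SDE}
d\bo X(t)=\big[A\bo X(t)+\gamma(m_0(t))\bo e+u(t)\bo b\big]dt+\sigma\bo e\,dW(t),
\end{equation}
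with a deterministic initial value built from $x$ and $\delta$. The explicit form of the semigroup gives $(e^{\tau A}\bo e)_0=e^{a\tau}$ and $(e^{\tau A}\bo b)_0=K(\tau)$. The Hamilton--Jacobi--Bellman equation of the game is
\begin{multline}\label{hjb}
v_t+\frac{\sigma^2}2v_{x_0x_0}+\big\langle A\bo x+\gamma(m_0(t))\bo e,v_{\bo x}\big\rangle+\frac{(\langle\bo b,v_{\bo x}\rangle-\alpha)^2}{4\beta}\\
+\sigma_0(t)x_0+f_1(t,m_0(t))=rv .
\end{multline}

\subsection{The optimal drift}

We first treat problem \eqref{energy}. We use the duality between prescribed terminal laws and terminal utilities, as in \cite{MT}.

\begin{pro}\label{optimal}
If $\cE(\rho)<\infty$, the infimum in \eqref{energy} is attained by a unique drift. This drift has the form $\eta_t=\kappa(t)w_y(t,Y_t)$, where $w\in C^{1,2}((0,1)\times\R)$ solves
\begin{equation}\label{hj}
w_t+\tfrac12w_{yy}+\tfrac12\kappa(t)w_y^2=0 .
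\end{equation}
\end{pro}

\begin{proof}
\emph{Step 1: existence and duality.} The cost of an admissible pair equals
\[
\sup_{\zeta\in C_c((0,1)\times\R)}\int_0^1\!\!\int_\R\big(\zeta\hat\eta-\tfrac12\kappa\zeta^2\big)\,d\nu_t\,dt .
\]
So it is convex and lower semicontinuous in the measures $(\nu,\hat\eta\nu)$, in which \eqref{fp} is linear. Recall that $\kappa$ is bounded. Pairs of bounded cost therefore have bounded second moments, are uniformly H\"older continuous in time for $\mathbf d_1$, and have fluxes $\hat\eta\nu$ of bounded mass. By compactness and Lemma~\ref{euler} with its proof, a minimizing drift exists, and $\cE$ is convex with narrowly compact sublevel sets.

For $g\in C_b^\infty(\R)$ let $w^g$ be the bounded classical solution of \eqref{hj} on $[0,1]\times\R$ with $w^g(1,\cdot)=g$. It has a bounded gradient \cite[Chapter~V]{LSU}. By It\^o's formula, $w^g$ is the value function of the problem of maximizing $\E[g(Y_1)-\int\eta^2/(2\kappa)\,dt]$. In particular $w^g(0,0)=\sup_\mu\{\int g\,d\mu-\cE(\mu)\}$. The Fenchel--Moreau theorem, for the duality between finite measures and $C_b^\infty(\R)$, gives
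\[
\cE(\rho)=\sup_{g\in C_b^\infty(\R)}\Big\{\int_\R g\,d\rho-w^g(0,0)\Big\}.
\]
Take a maximizing sequence $g_j$ and put $w_j=w^{g_j}$. Adding constants, we may assume that $w_j(0,0)=0$.

Let $\eta$ be any minimizing drift, and $p_j(t)=\partial_yw_j(t,Y_t)$. By It\^o's formula,
\begin{equation}\label{ito}
w_j(t,Y_t)=\int_0^t\big(p_j\eta-\tfrac12\kappa p_j^2\big)dt'+\int_0^tp_j\,d\widetilde W .
\end{equation}
Taking expectations at $t=1$, we find
\begin{equation}\label{gap}
\E\int_0^1\frac{(\eta-\kappa p_j)^2}{2\kappa}\,dt=\cE(\rho)-\int_\R g_j\,d\rho\longrightarrow0 .
\end{equation}

\emph{Step 2: local bounds.} Fix one minimizer and $0<t_0<t_1<1$. In this step constants may depend on these choices, but not on $j$.

In the control problem started at time $t$, shift the initial point by $\pm z$ and the drift by $\mp z\kappa/\int_t^1\kappa$. The terminal state is unchanged, and the average of the two costs exceeds the original cost by $z^2/(2\int_t^1\kappa)$. Hence $w_j(t,y)+C_1y^2$ is convex in $y$ for all $t\le t_1$, for a suitable $C_1$.

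By \eqref{gap}, the $p_j$ are bounded in $L^2(\Omega\times[0,t_1])$. So $\E|w_j(t_1,Y_{t_1})|\le C$ by \eqref{ito}. The law of $Y_{t_1}$ has a density, and therefore charges three disjoint compact intervals. Each of them contains a point where $|w_j(t_1,\cdot)|\le C$. By convexity, $w_j(t_1,y)\ge-C(1+y^2)$ for all $y$.

Using the zero drift, we have $w_j(t,\cdot)\ge w_j(t',\cdot)*G_{t'-t}$ for $t<t'$. For $t\in[t_0,t_1]$ this gives
\[
w_j(t,y)\ge-C(1+y^2),\qquad\int_\R w_j(t,y)G_t(y)\,dy\le0 .
\]
Thus $w_j(t,\cdot)$ is bounded in $L^1_{\rm loc}(\R)$, uniformly in $j$ and $t\in[t_0,t_1]$. By convexity again, $w_j$ and $\partial_yw_j$ are locally bounded on $(0,1)\times\R$, uniformly in $j$.

\emph{Step 3: the limit.} We read \eqref{hj} as a heat equation with a locally bounded source. Interior $L^p$ estimates give local H\"older bounds for $\partial_yw_j$. Since $\kappa$ is H\"older continuous, the interior Schauder estimates then apply \cite[Chapter~IV]{LSU}. So a subsequence of $w_j$ converges in $C^{1,2}_{\rm loc}((0,1)\times\R)$ to a solution $w$ of \eqref{hj}. Relation \eqref{gap} holds for every minimizer, with the same sequence $g_j$. Hence every minimizer satisfies $\eta_t=\kappa(t)w_y(t,Y_t)$, and uniqueness follows from Lemma~\ref{euler}~a).
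\end{proof}

\subsection{Solution of the planning problem}

\begin{theorem}\label{planning}
Let Assumptions~\ref{hp} hold, and let $J$ be given by \eqref{J}. A planned equilibrium with target $\rho$ exists if and only if $\cN(\rho)<\infty$, and in that case it is unique. It has the feedback form
\begin{equation}\label{feedback}
u(t)=\frac{\langle\bo b,v_{\bo x}(t,\bo X(t))\rangle-\alpha}{2\beta}.
\end{equation}
Here $v$ is continuous on $(0,T)\times\mathbf H$, twice differentiable in $\bo x$, and differentiable in $t$ when $\bo x\in\mathcal D(A)$. It solves \eqref{hjb}, with $m_0(t)=\law(X^u(t))$, at every point of $(0,T)\times\mathcal D(A)$.
\end{theorem}

\begin{proof}
The condition $\cN(\rho)<\infty$ is necessary by Theorem~\ref{main}. We assume it from now on.

\emph{Step 1: existence and uniqueness.} Put
\[
u^\circ(t)=\frac1{2\beta}\Big(\int_t^Te^{-r(t'-t)}K(t'-t)\sigma_0(t')\,dt'-\alpha\Big),\qquad \|u\|_r^2=\E\int_0^Te^{-rt}u^2dt .
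\]
By \eqref{voc}, for a fixed flow $m_0$ the quantities
\[
J(u;m_0)+\beta\|u-u^\circ\|_r^2\qquad\text{and}\qquad X^{u,m_0}(T)-Z^{u-u^\circ}(T)
\]
are deterministic and do not depend on $u$. Call a control $u'$ \emph{minimal} if it minimizes $\|\cdot\|_r$ among the controls that give the same law to $Z^{u'}(T)$. Then $u$ is a planned equilibrium if and only if $\law(X^u(T))=\rho$ and $u-u^\circ$ is minimal. In this case $\law(Z^{u-u^\circ}(T))$ is a translate of $\rho$.

By \eqref{equiv} and Propositions~\ref{reduced} and~\ref{optimal}, there is exactly one minimal control $\bar u$ with $\law(Z^{\bar u}(T))=\rho$. Adding $\lambda u_*$ to a control $u'$ translates $Z^{u'}(T)$ by $\lambda\|u_*\|_r^2$, and
\[
\|u'+\lambda u_*\|_r^2=\|u'\|_r^2+2\lambda\,\E Z^{u'}(T)+\lambda^2\|u_*\|_r^2 .
\]
The change in cost depends on $u'$ only through the law of $Z^{u'}(T)$. So the minimal controls for the translates of $\rho$ are exactly the controls $\bar u+\lambda u_*$, $\lambda\in\R$. For $u=u^\circ+\bar u+\lambda u_*$, the law of $X^u(T)$ is a translate of $\rho$. By Lemma~\ref{shoot} it equals $\rho$ for exactly one $\lambda$.

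\emph{Step 2: the function $v$.} Let $u$ be the equilibrium and $m_0$ its flow. Let $\eta$, $Y$ and $w$ correspond to the minimal control $u-u^\circ$ through \eqref{change} and Proposition~\ref{optimal}. As in \cite[Section~4]{RR}, equation \eqref{hjb} has an affine solution on $(0,T)\times\mathcal D(A)$, namely
\[
v^\circ(t,\bo x)=\int_t^Te^{-r(t'-t)}\sigma_0(t')\big(e^{(t'-t)A}\bo x\big)_0\,dt'+\ell(t).
\]
Here $\langle\bo b,v^\circ_{\bo x}\rangle=\alpha+2\beta u^\circ$, and $\ell$ is a solution of
\[
\ell'-r\ell+\gamma(m_0)v^\circ_{x_0}+\beta(u^\circ)^2+f_1(t,m_0)=0 .
\]
Define
\[
y(t,\bo x)=\frac1{\bar\sigma}\Big[\big(e^{(T-t)A}\bo x-e^{TA}\bo X(0)\big)_0-\int_0^t\big(e^{a(T-t')}\gamma(m_0(t'))+K(T-t')u^\circ(t')\big)dt'\Big].
\]
The mild form of \eqref{SDE} gives $y(t,\bo X(t))=Y_{\vartheta(t)}$. Moreover
\[
\sigma^2y_{x_0}^2=\vartheta'(t),\qquad\langle\bo b,y_{\bo x}\rangle=\frac{K(T-t)}{\bar\sigma},\qquad
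y_t+\big\langle A\bo x+\gamma(m_0)\bo e+u^\circ\bo b,y_{\bo x}\big\rangle=0,
\]
where the last identity holds for $\bo x\in\mathcal D(A)$. Set
\[
v(t,\bo x)=v^\circ(t,\bo x)+e^{rt}w\big(\vartheta(t),y(t,\bo x)\big).
\]
This function has the stated regularity. By the three identities and \eqref{change}, the difference between the two sides of \eqref{hjb} is
\[
e^{rt}\vartheta'(t)\Big(w_t+\tfrac12w_{yy}+\tfrac12\kappa w_y^2\Big)\big(\vartheta(t),y(t,\bo x)\big)=0 .
\]
Finally, the right-hand side of \eqref{feedback} equals
\[
u^\circ(t)+\frac{e^{rt}K(T-t)}{2\beta\bar\sigma}\,w_y\big(\vartheta(t),Y_{\vartheta(t)}\big).
\]
This is $u(t)$, by \eqref{change} and the relation $\eta=\kappa w_y$.
\end{proof}

Hence $v$ and $m(t)=\law(\bo X(t))$ solve the MFG system of \cite{RR} on $(0,T)$, with the condition $m_0(T)=\rho$ in place of the terminal condition on $v$. The Fokker--Planck equation is meant here in its probabilistic form: $m(t)$ is the law of the mild solution of \eqref{SDE} under the feedback \eqref{feedback}. We make no claim on the uniqueness of $v$, or on its behavior as $t\to T$.

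\begin{thebibliography}{99}

\bibitem{Art} Z.~Artstein, \emph{Linear systems with delayed controls: a reduction}, IEEE Trans. Automat. Control 27 (1982).

\bibitem{BDH} E.~Bayraktar, Z.~Ding, H.~Horikawa, \emph{Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds}, arXiv:2610.28924.

\bibitem{BZ} E.~Bayraktar, Y.~Zhang, \emph{Terminal ranking games}, Math. Oper. Res. 46 (2021).

\bibitem{Bob} S.~G.~Bobkov, \emph{Fisher-type information involving higher order derivatives}, arXiv:2412.10200.

\bibitem{CGP} Y.~Chen, T.~T.~Georgiou, M.~Pavon, \emph{Optimal steering of a linear stochastic system to a final probability distribution, Part II}, IEEE Trans. Automat. Control 61 (2016).

\bibitem{DP} P.~Dai Pra, \emph{A stochastic control approach to reciprocal diffusion processes}, Appl. Math. Optim. 23 (1991).

\bibitem{DR} A.~Debussche, M.~Romito, \emph{Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise}, Probab. Theory Related Fields 158 (2014).

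\bibitem{FGS} S.~Federico, F.~Gozzi, A.~\'Swi\c{e}ch, \emph{On mean field games in infinite dimension}, arXiv:2411.14604.

\bibitem{Fol} H.~F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, in: Stochastic Differential Systems, Lect. Notes Control Inf. Sci. 69, Springer, 1985.

\bibitem{Fon} N.~Fontana, \emph{Optimal control and mean field games in weak formulation for stochastic Volterra equations}, arXiv:2612.22430.

\bibitem{FP} N.~Fournier, J.~Printems, \emph{Absolute continuity for some one-dimensional processes}, Bernoulli 16 (2010).

\bibitem{GM} F.~Gozzi, C.~Marinelli, \emph{Stochastic optimal control of delay equations arising in advertising models}, in: Stochastic Partial Differential Equations and Applications VII, Chapman \& Hall/CRC, 2006.

\bibitem{GMS} F.~Gozzi, C.~Marinelli, S.~Savin, \emph{On controlled linear diffusions with delay in a model of optimal advertising under uncertainty with memory effects}, J. Optim. Theory Appl. 142 (2009).

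\bibitem{GMa} F.~Gozzi, F.~Masiero, \emph{Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing}, SIAM J. Control Optim. 55 (2017).

\bibitem{KS} I.~Karatzas, S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{Leh} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).

\bibitem{LT} P.-L.~Lions, G.~Toscani, \emph{A strengthened central limit theorem for smooth densities}, J. Funct. Anal. 129 (1995).

\bibitem{LV} P.-L.~Lions, C.~Villani, \emph{R\'egularit\'e optimale de racines carr\'ees}, C. R. Acad. Sci. Paris S\'er. I Math. 321 (1995).

\bibitem{MT} T.~Mikami, M.~Thieullen, \emph{Duality theorem for the stochastic optimal control problem}, Stochastic Process. Appl. 116 (2006).

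\bibitem{NA} M.~Nerlove, K.~J.~Arrow, \emph{Optimal advertising policy under dynamic conditions}, Economica 29 (1962).

\bibitem{Por} A.~Porretta, \emph{On the planning problem for the mean field games system}, Dyn. Games Appl. 4 (2014).

\bibitem{RY} D.~Revuz, M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{RR} M.~Ricciardi, M.~Rosestolato, \emph{Mean field games incorporating carryover effects: optimizing advertising models}, arXiv preprint, March 2024.

\bibitem{SW} A.~\'Swi\c{e}ch, L.~Wessels, \emph{Mean field games in Hilbert spaces with degenerate diffusion: a viscosity solution approach}, arXiv:2605.12690.

\bibitem{Tre} D.~Trevisan, \emph{Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab. 21 (2016).

\end{thebibliography}

\end{document}
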